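\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Controller order versus number of sensors in finite-dimensional control of 2D linear parabolic PDEs with random sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Fridman recently designed finite-dimensional observer-based controllers for the 2D linear heat equation with several inputs and outputs. These controllers have at least as many states as there are unstable modes. We study the least order $m_*$ among all stabilizing linear time-invariant controllers, when the number $N_0$ of unstable modes is large and the $d$ non-local sensors have independent Gaussian shapes. We assume that distinct eigenvalues are polynomially separated, that multiplicities grow slowly, and that $d$ is at most a fixed power of $N_0$ below the square root. The following hold with probability tending to one. If the actuators (boundary or non-local) satisfy a quantitative rank condition, and $d$ is at least $17$ times the number of actuators that this condition uses, then $m_*=O(N_0/d)$. For one such actuator, $m_*$ is comparable to $N_0/d$ for every $d$ in the above range. For $d_u\le d$ Gaussian actuators, with $d_u$ not below the relevant multiplicities, $m_*$ is at least a constant times $N_0/(d\log 2d_u)$. The results apply to the square, where the multiplicities are unbounded. Delays are not considered.
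\end{abstract}

\noindent\textit{Key words:} 2D parabolic PDEs, output feedback, controller order, multiple eigenvalues, random sensors.

\section{Introduction}\label{sec1}

A parabolic PDE can be stabilized by a finite-dimensional output feedback when its unstable modes are controllable and observable \cite{balas,curtain}. The usual construction estimates the first $N$ modes and takes $N$ large. Sufficient values of $N$ are obtained from linear matrix inequalities (LMIs) in \cite{katz} and from a small-gain test in \cite{gruene}; see also \cite{bajodek}. Galerkin approximation followed by balanced truncation is used in \cite{natarajan,paunonen}, again for sufficiently large orders, and concrete bounds on these orders are left open in \cite{paunonen}. Each of these results certifies a particular design. None says how many states a stabilizing controller must have.

In two dimensions the number of devices also matters, because eigenvalues may be multiple. Finite-dimensional designs for this case appear in \cite{lhachemi} and in the work of Wang and Fridman \cite{wang}, which is our starting point. In \cite{wang} the number of actuators and of sensors equals the largest multiplicity among the controlled modes, and the observer has $N\ge N_0$ states, where $N_0$ is the number of unstable modes. Spatial decomposition \cite{selivanov} lies at the other extreme: the feedback is static, but the domain is covered by devices. This raises the question of the rate at which sensors can be exchanged for controller states.

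For a plant with $n<\infty$ states and $d$ generic outputs, about $n/d$ controller states suffice for pole placement \cite{brasch,luenberger}. Sharper counts and necessary conditions for generic pole placement or stabilization are given in \cite{byrnes,rosenthal}, and lower bounds for all-pole scalar plants in \cite{wanglee}. These counts involve all the states of the plant. Applied to a truncated PDE, they give no information about the neglected modes.

In this paper we show that the exchange rate for the 2D heat equation is governed by $N_0/d$. Let $m_*$ be the least order of a stabilizing linear time-invariant (LTI) controller, let $q$ be the reaction coefficient, and let the $d\le q^{\gamma}$ sensors, $\gamma<\frac12$, be independent Gaussian fields. Under a separation and multiplicity condition on the spectrum (Assumption \ref{as1}), we prove the following with probability tending to one as $q\to\infty$.
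\begin{itemize}
\item If $d_0$ boundary or non-local actuators satisfy a quantitative rank condition (Assumption \ref{as2}) and $d\ge17d_0$, then $m_*\le10^4N_0/d$ (Theorem \ref{thm1}). When $d\to\infty$, the full PDE is therefore stabilized with $o(N_0)$ states, fewer than any observer of the unstable modes has.
\item For a single actuator of any shape, $m_*\ge N_0/(3d)-1$. For $d_u\le d$ Gaussian actuators, with $d_u$ not below the multiplicity bound of Assumption \ref{as1}, $m_*\ge c_*N_0/(d\log2d_u)$ with an absolute $c_*>0$ (Theorem \ref{thm2}). No structure is imposed on the controller.
\item Where both bounds apply, they agree up to a constant factor for a bounded number of actuators, and up to a further factor $\log 2d_u$ in general (Corollary \ref{cor1}).
\end{itemize}
To our knowledge, neither kind of bound was available for this PDE. Some genericity of the sensors is needed for a lower bound: a sensor whose shape is a stabilizing state-feedback gain gives $m_*=0$. The results are asymptotic, and we have not optimized the constants.

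Several ingredients come from earlier work. A static loop that separates multiple eigenvalues is used in \cite{brasch}, and the reconstruction of a single functional by a low-order filter in \cite{luenberger}. Our choice of closed-loop poles is guided by constrained equilibrium measures \cite{rakhmanov}. The proof of Lemma \ref{lem:solve} is a multi-scale form of the net arguments of random matrix theory \cite{rudelson}, and the single-actuator lower bound uses the argument of \cite{wendel}.

\medskip
\noindent\textit{Notations and preliminaries:} Let $\Omega\subset\mathbb R^2$ be a rectangle or a bounded connected $C^2$ domain, with $\partial\Omega=\Gamma_D\cup\Gamma_N$ and $\Gamma_D$ of positive length. Let $0<\lambda_1\le\lambda_2\le\dots$ and $\phi_n$ be the eigenvalues and real orthonormal eigenfunctions of $-\Delta$, with Dirichlet conditions on $\Gamma_D$ and Neumann conditions on $\Gamma_N$. Courant's estimate for the Dirichlet and Neumann problems \cite[Ch.~VI]{courant} and the min--max principle give
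\begin{equation}\label{weyl}
\mathcal N(\lambda):=\#\{n:\lambda_n\le\lambda\}=\frac{|\Omega|}{4\pi}\lambda+O(\sqrt\lambda\log\lambda).
\end{equation}
In particular, consecutive eigenvalues near $\lambda$ differ by $O(\sqrt\lambda\log\lambda)$. A \emph{cluster} $J$ is the set of all indices that share one eigenvalue.

The letters $C,c$ denote positive constants that do not depend on $q$ and may change from line to line. The constants $C_1,C_2,\dots$ and $c_0,c_1,\dots$ are absolute. ``With high probability'' (whp) means with probability tending to one as $q\to\infty$, uniformly in the admissible numbers of devices.

\begin{lemma}\label{lem:tools}
\begin{itemize}
\item[(a)] \cite{carbery} A nonzero real polynomial $f$ of degree at most $k$ in independent standard Gaussian variables satisfies $\mathbb P\{|f|\le t^k(\mathbb Ef^2)^{1/2}\}\le C_1kt$.
\item[(b)] \cite{pollack,warren} Any $R$ real polynomials of degree at most $k$ in $n$ variables take at most $(C_1kR)^n$ sign patterns in $\{-,0,+\}^R$.
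\item[(c)] (Bernstein, Remez; see \cite{borwein}) Let $f$ be a polynomial of degree at most $k$ and $I$ an interval. If $|f|\le1$ on $I$, then $|f|\le C_1$ at complex points within $|I|/k^2$ of $I$. If $|f|\le1$ on a subset of $I$ of measure $|I|/2$, then $|f|\le C_1^k$ within $4|I|$ of $I$.
\item[(d)] An $r$-dimensional subspace of $\mathbb R^n$ or $\mathbb C^n$ has a basis whose entries have modulus at most $1$ and whose restriction to some $r$ coordinates is the identity matrix.
\item[(e)] If the distribution functions of two measures on an interval differ by at most $\delta$, then their integrals of $f$ differ by at most $\delta(\sup|f|+\operatorname{Var}f)$.
\end{itemize}
\end{lemma}
Part (d) follows from Cramer's rule for a minor of maximal modulus, and (e) from integration by parts.

\section{Boundary or non-local actuation and non-local measurement}\label{sec2}

\subsection{System under consideration and controller design}

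We study the system
\begin{equation}\label{pde}
\begin{aligned}
&z_t=\Delta z+qz+\mathbf b_\Omega^\T u(t)\ \text{ in }\Omega,\qquad y(t)=\langle\mathbf c,z(\cdot,t)\rangle,\\
&z=0\ \text{ on }\Gamma_D,\qquad \partial z/\partial\mathbf n=\mathbf b_\Gamma^\T u(t)\ \text{ on }\Gamma_N,
\end{aligned}
\end{equation}
where $\mathbf b_\Omega\in L^2(\Omega)^{d_u}$, $\mathbf b_\Gamma\in L^2(\Gamma_N)^{d_u}$ and $\mathbf c\in L^2(\Omega)^d$. In the coordinates $z_n=\langle z,\phi_n\rangle$ it reads
\[
\dot z_n=p_nz_n+\mathbf b_n^\T u,\qquad y=\sum_n\mathbf c_nz_n,\qquad p_n=q-\lambda_n,
\]
where $\mathbf b_n=\int_\Omega\mathbf b_\Omega\phi_n+\int_{\Gamma_N}\mathbf b_\Gamma\phi_n$ and $\mathbf c_n=\langle\mathbf c,\phi_n\rangle$. The trace theorem gives $\sum|\mathbf b_n|^2/\lambda_n<\infty$. We write $\mathbf A,\mathbf B,\mathbf C$ for the corresponding operators on sequences, and
\[
G(s)=\mathbf C(s-\mathbf A)^{-1}\mathbf B=\sum_n\frac{\mathbf c_n\mathbf b_n^\T}{s-p_n},\qquad N_0=\mathcal N(q),\qquad \Pi_0(s)=\prod_{n\le N_0}(s-p_n).
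\]

A controller of order $m$ is a real system
\begin{equation}\label{ctrl}
\dot x_c=A_cx_c+B_cy,\qquad u=-C_cx_c-D_cy,\qquad x_c\in\mathbb R^m.
\end{equation}
Let $K(s)=D_c+C_c(sI-A_c)^{-1}B_c$. The closed loop is defined by a bounded form satisfying a G{\aa}rding inequality, so it generates an analytic semigroup on $L^2(\Omega)\times\mathbb R^m$ with compact resolvent. It is exponentially stable iff it has no eigenvalue in $\re s\ge0$. After eliminating the stable modes and taking a Schur complement, this means that
\begin{equation}\label{chi}
\chi(s)=\Pi_0(s)\det(sI-A_c)\det(I+K(s)G(s))\ne0\quad\text{for }\re s\ge0.
\end{equation}
Let $m_*$ be the least order for which \eqref{chi} can be achieved, with $m_*=\infty$ if there is none.

Fix $\alpha>\frac12$ and $0<\gamma<\frac12$. Throughout, the sensors are Gaussian:
\begin{equation}\label{sensors}
\mathbf c_n=\lambda_n^{-\alpha}\xi_n,\qquad \xi_n=(\xi_{jn})_{j=1}^d,\qquad d\le q^\gamma,
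\end{equation}
where the $\xi_{jn}$ are standard Gaussian variables, independent of each other and of the actuators. By Markov's inequality, whp
\begin{equation}\label{norm}
\sum_n(\lambda_n^{-2\alpha}+\lambda_n^{-2})|\xi_n|^2\le q^2.
\end{equation}
Let $\bar N=\mathcal N(q^9)$, and let $\nu=\nu(q)$ be the largest multiplicity among $\lambda_1,\dots,\lambda_{\bar N}$. For a cluster $J$, let $\mathbf B_J=\mathrm{col}\{\mathbf b_n^\T\}_{n\in J}$.

\begin{assumption}\label{as1}
There are $c,r_0>0$ such that $\lambda_n-\lambda_k\ge c\lambda_n^{-r_0}$ whenever $\lambda_n>\lambda_k$. Moreover, $\nu(q)\le q^{1/10}$ for large $q$.
\end{assumption}

\begin{assumption}\label{as2}
One can keep $d_0\le q^{1/10}$ of the actuators so that, for these actuators and some $r_1$ independent of $q$,
\[
\sum_n|\mathbf b_n|^2/\lambda_n\le q^{r_1},\qquad \mathbf B_J\mathbf B_J^\T\ge q^{-r_1}I\quad\text{for all clusters }J\subset\{1,\dots,\bar N\}.
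\]
\end{assumption}

Assumption \ref{as2} is a quantitative form of the rank condition in \cite{wang}, imposed also on a range of stable modes. It implies $\nu\le d_0$. Both assumptions are verified for examples in Section \ref{sec4}. In this section they are in force, $q$ is large, and only the $d_0$ retained actuators are used. Until the end of the stability analysis we also assume $d\ge17d_0$.

Choose $\rho_0=q^{-C}$ such that distinct values among $p_1,\dots,p_{\bar N+1}$ differ by at least $4\rho_0$. A \emph{midpoint} is the mean of two consecutive distinct values among them. For a midpoint $w\le-q$ let
\[
\Sigma_w=\{s:\ \re s\le w,\ |\im s|\le|\re s|/q\},
\]
and let $\Sigma_\infty$ be this set for the last midpoint. Call $s$ \emph{regular} if $|s-p_n|\ge q^{-10}\rho_0(1+|s|)$ for all $n$. The points of $\partial\Sigma_w$ are regular. Outside $\Sigma_\infty$, every non-regular point lies in one of the discs $|s-p_n|<\rho_0$, $n\le\bar N$. At a regular point $\lambda_n\le q^C|s-p_n|$ for all $n$, and hence $\|(s-\mathbf A)^{-1}\mathbf B\|\le q^C$.

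The design has four steps.

\medskip
\noindent\textbf{Step 1: Splitting the multiple eigenvalues.}
Let $y'=\mathbf C'z$ consist of the first $d_0$ outputs. We apply
\begin{equation}\label{split}
u=-L^{-1}y'+\mathbf e\,v,\qquad L=\exp(q^{1/3}),
\end{equation}
where $v$ is a new scalar input and $\mathbf e\in\mathbb R^{d_0}$. The transfer function from $v$ to the state is
\[
Z(s)=(s-\mathbf A)^{-1}\mathbf BW(s)^{-1}\mathbf e,\qquad W=I+L^{-1}H,\qquad H(s)=\mathbf C'(s-\mathbf A)^{-1}\mathbf B.
\]

\begin{lemma}\label{lem:split}
Whp, the first $d_0$ sensors are such that there exist a unit vector $\mathbf e$ and points $\tilde p_1,\dots,\tilde p_{\bar N}$ with the following properties.
\begin{itemize}
\item[(i)] $|\tilde p_n-p_n|\le q^C/L$, and $|\tilde p_n-\tilde p_k|\ge L^{-2}$ for $n\ne k$. The points of each cluster form a set symmetric about the real axis. The function $\det W\cdot\prod_{n\le\bar N}\frac{s-p_n}{s-\tilde p_n}$ is analytic and zero-free outside $\Sigma_\infty$.
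\item[(ii)] Outside $\Sigma_\infty$, the only singularities of $Z$ are simple poles at the $\tilde p_n$, with residues of norm at most $L$. At regular points $\|Z\|\le q^C$.
\item[(iii)] For $k\le\bar N$ there is $h_k\in\ell^2$ with $\|h_k\|\le L$ and $\sum_n\lambda_n^{-\alpha}h_{kn}Z_n(s)=1/(s-\tilde p_k)$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume \eqref{norm} for these sensors. At regular points $\|W-I\|\le q^C/L$, which gives the last claim in (ii).

Consider a cluster $J$ of size $\mu\le d_0$ at the point $p$. Let $\mathbf C'_J$ be the corresponding columns of $\mathbf C'$, and $\Xi=\mathbf B_J\mathbf C'_J$. This $\mu\times\mu$ Gaussian matrix has covariance at least $q^{-2C}I$. In law it is therefore $\Xi_0+q^{-C}\Gamma$, with $\Gamma$ standard Gaussian and independent of $\Xi_0$. Let $f(\Xi)$ be $\det\Xi$ times the discriminant of the characteristic polynomial of $\Xi$. It is a nonzero homogeneous polynomial of degree $\mu^2$ with integer coefficients. Its Hermite expansion in $\Gamma$ gives $\mathbb E(f^2\mid\Xi_0)\ge q^{-2C\mu^2}$.

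Apply Lemma \ref{lem:tools}(a) with $t=q^{-11}$ to the $O(q^9)$ clusters. Whp $|f(\Xi)|\ge q^{-C\mu^2}$ for all of them. Since $\|\Xi\|\le q^C$, the eigenvalues of $\Xi$ are then at distance at least $\delta=q^{-Cd_0^2}$ from each other and from $0$. Since $d_0^3\log q=o(q^{1/3})$, we have $\delta^{-d_0}=L^{o(1)}$.

In the disc $|s-p|\le\rho_0$ write $H=\mathbf C'_J\mathbf B_J/(s-p)+H_J$. The maximum principle gives $\|H_J\|\le q^C$. With $\sigma=L(s-p)$,
\[
\det W=\det(I+L^{-1}H_J)\,\sigma^{-\mu}\det(\sigma I+\tilde\Xi),\qquad \tilde\Xi=\mathbf B_J(I+L^{-1}H_J)^{-1}\mathbf C'_J=\Xi+O(q^C/L).
\]
By Rouch\'e's theorem the last determinant has $\mu$ zeros in the disc. On a circle of radius $\delta/3$ about an eigenvalue of $-\Xi$ in the $\sigma$-plane, $|\det(\sigma I+\Xi)|\ge(\delta/3)^\mu$. Replacing $\Xi$ by $\tilde\Xi$ changes this determinant by at most $q^{C\mu}/L$. So each of these $\mu$ circles encloses one zero, which proves (i).

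The function $Z$ is the resolvent of $\mathbf A-L^{-1}\mathbf B\mathbf C'$ applied to $\mathbf B\mathbf e$. By the Schur complement formula behind \eqref{chi}, the spectrum of this operator outside $\Sigma_\infty$ consists of the $\tilde p_n$. On the small circles $\|W^{-1}\|\le\|W\|^{d_0-1}/|\det W|\le L^{o(1)}$ and $\|(s-\mathbf A)^{-1}\mathbf B\|\le q^CL/\delta$. Their radius in the $s$-plane is $\delta/(3L)$. This proves (ii).

Let $l_k$ be a unit vector with $l_k^\T W(\tilde p_k)=0$. A uniformly random real unit vector satisfies $|l_k^\T\mathbf e|\ge q^{-C}$ for all $k\le\bar N$ with positive probability. Fix such an $\mathbf e$. The resolvent identity gives
\[
l_k^\T\mathbf C'(\tilde p_k-\mathbf A)^{-1}Z(s)=l_k^\T\frac{H(\tilde p_k)-H(s)}{s-\tilde p_k}W(s)^{-1}\mathbf e=-\frac{L\,l_k^\T\mathbf e}{s-\tilde p_k}.
\]
Hence the identity in (iii) holds with $h_{kn}=-l_k^\T\xi'_n/[L\,l_k^\T\mathbf e\,(\tilde p_k-p_n)]$, where $\xi'_n=(\xi_{jn})_{j\le d_0}$. By \eqref{norm}, $\|h_k\|\le q^C/\delta\le L$.
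\end{proof}

We fix the first $d_0$ sensors as in Lemma \ref{lem:split}. The transfer functions from $v$ to the remaining outputs are
\[
g_j(s)=\sum_n\lambda_n^{-\alpha}\xi_{jn}Z_n(s),\qquad d_0<j\le d.
\]
They are independent and Gaussian.

\medskip
\noindent\textbf{Step 2: Auxiliary poles.}
Let $q-a$ be the largest midpoint not exceeding $-q$. Then $a\ge2q$ and $a=(2+o(1))q$. Put
\[
N=\frac{|\Omega|a}{4\pi}=(2+o(1))N_0,\qquad M=\lceil103N\rceil,\qquad s_0=q+a,\qquad \kappa=\lfloor d/17\rfloor\ge d_0.
\]
Let $\mathcal T$ be the complex span of $(s-s_0)^{-1},\dots,(s-s_0)^{-M}$, with the norm $\|T\|=\max_{k\le\bar N}|T(\tilde p_k)|$. By Lemma \ref{lem:tools}(d) there is a set $S_0$ of $M$ indices at which the values $T(\tilde p_k)$ can be prescribed arbitrarily, and such that
\begin{equation}\label{norming}
\|T\|\le M\|T\|_0,\qquad \|T\|_0:=\max_{k\in S_0}|T(\tilde p_k)|.
\end{equation}

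List $S=S_0\cup\{k:\lambda_k<a\}$ in increasing order. For every $\kappa$-th element $k$ of $S$, and for the last one, mark the midpoint immediately to the left of $p_k$. Let $w_1>\dots>w_{m_1}$ be the marked points, and let $w_0=+\infty$. Then
\begin{equation}\label{m1}
m_1\le105N/\kappa+1.
\end{equation}
The $i$-th \emph{group} is $\{k\in S:w_i<p_k<w_{i-1}\}$. It has at most $\kappa+d_0\le2\kappa$ elements. Define
\[
\theta(s)=\prod_{i=1}^{m_1}(s-w_i),\qquad g_{ij}(s)=\frac{g_j(s)-g_j(w_i)}{s-w_i}.
\]
Under \eqref{norm}, the residues of $g_{ij}$ at the $\tilde p_k$ are at most $q^CL$, and $|g_{ij}(s)|\le q^C/(1+|s|)$ at regular points. Near $w_i$ the latter bound follows from the maximum principle.

\medskip
\noindent\textbf{Step 3: A reference characteristic function.}
We use the scaled variable $x=(q-s)/a$. It maps $p_n$ to $\lambda_n/a$, the point $s_0$ to $-1$, and the half-plane $\re s\ge0$ into $\re x\le\frac12$. Let
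\[
m_2=\lceil q^{(3-2\gamma)/4}\rceil,\qquad \Lambda=(2N/m_2)^2.
\]
Then $\sqrt q\log^2q=o(m_2)$, $m_2=o(N_0/d)$ and $1<\Lambda<q$.

Let $\mathcal P_0$ consist of the images of the $\tilde p_k$ with $\lambda_k<a$ and of the $w_i>q-a$, so that $|\mathcal P_0|\le3N$. Next go through the clusters with $a<\lambda\le a\Lambda$ in increasing order. Accept a whole cluster if the number of indices accepted so far is less than $2N(1-(\lambda/a)^{-1/2})$. Let $\mathcal P_1$ consist of the images of the $\tilde p_k$ with accepted $k$. Define the real rational function
\begin{equation}\label{ref}
F_*=\Big(\frac{x-1}{\ee^2\Lambda}\Big)^{m_2}\prod_{\tau\in\mathcal P_0\cup\mathcal P_1}\frac{x-1}{x-\tau}=\frac{D_*(s)}{\theta(s)}+f_*(s),\qquad f_*(s)=\sum_k\frac{R_k}{s-\tilde p_k}.
\end{equation}
Here $R_k$ are the residues of $F_*$ at the points $\tilde p_k$, and $D_*$ is a polynomial of degree $m_1+m_2$.

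\medskip
\noindent\textbf{Step 4: Moment matching.}
Choose real numbers $\beta_{ij}$, with $\sum|\beta_{ij}|$ as small as possible, such that
\begin{equation}\label{match}
E(s):=\sum_{i,j}\beta_{ij}g_{ij}(s)-f_*(s)=O((s-s_0)^M).
\end{equation}
These are $M$ linear equations, whose solvability is proved below. Put
\[
P_j=\theta\sum_i\frac{\beta_{ij}}{s-w_i},\qquad D=D_*-\theta\sum_{i,j}\frac{\beta_{ij}g_j(w_i)}{s-w_i}.
\]
The controller is \eqref{split} together with
\begin{equation}\label{dyn}
v=-\sum_{j>d_0}\frac{P_j(s)}{D(s)}\,y_j.
\end{equation}
In observer canonical form it has order $m_1+m_2$, and its characteristic polynomial is a multiple of $D$ by a nonzero constant. Since $D+\sum P_jg_j=\theta(F_*+E)$, the function \eqref{chi} is
\begin{equation}\label{chi2}
\chi=\mathrm{const}\cdot\Pi_0\det W\cdot\theta\cdot(F_*+E).
\end{equation}

\subsection{Stability analysis and main results}

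We first bound the residues $R_k$ and the coefficients $\beta_{ij}$. We then show that $E$ is small compared with $F_*$ in the closed right half-plane.

\begin{lemma}\label{lem:ref}
We have $\sum_k|R_k|\le\ee^{o(m_2)}$.
\end{lemma}

\begin{proof}
Let $\rho$ be the measure with density $1+1/\kappa$ on $[0,1]$ and $t^{-3/2}$ on $(1,\infty)$. We claim that
\begin{equation}\label{count}
\#\{\tau\in\mathcal P_0\cup\mathcal P_1:\re\tau\le t\}=N\rho([0,t])+O(\sqrt q\log q),\qquad 0\le t\le\Lambda.
\end{equation}
On $[0,1]$ this follows from \eqref{weyl} and the choice of the $w_i$. The number of accepted indices up to $t$ exceeds $N\rho((1,t])$ by at most $d_0$. Conversely, let $t'$ be the position of the last rejected cluster up to $t$, or $t'=1$ if there is none. At least $N\rho((1,t'])$ indices were accepted up to $t'$, and all those in $(t',t]$ were accepted. By \eqref{weyl} and partial summation, the number of the latter is at least
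\[
\sum_{t'<\lambda_n/a\le t}(\lambda_n/a)^{-3/2}=N\rho((t',t])+O(\sqrt q\log q).
\]
This proves \eqref{count}.

Let $\tilde p_k$ be a pole of $F_*$ and $x=\lambda_k/a$. The point $1$ and the poles outside the cluster of $k$ are at distance at least $q^{-C}$ from $x$. The other poles of this cluster contribute to $|R_k|$ a factor at most $L^{Cd_0}=\ee^{o(\sqrt q)}$. Apply Lemma \ref{lem:tools}(e) and \eqref{count} to the function $t\mapsto\log[\max\{|x-t|,q^{-C}\}/|x-1|]$. This gives
\[
\log|R_k|\le m_2\log\frac{|x-1|}{\ee^2\Lambda}-N\int_0^\Lambda\log\Big|\frac{x-t}{x-1}\Big|\dd\rho(t)+o(m_2).
\]
We have $N\rho((\Lambda,\infty))=m_2$ and $N\int_\Lambda^\infty\log t\,\dd\rho=m_2\log(\ee^2\Lambda)$. Also $|x-t|\le t$ for $t\ge\Lambda$. Therefore $\log|R_k|\le-N[(1+1/\kappa)U_1+U_2]+o(m_2)$, where
\[
U_1=\int_0^1\log\Big|\frac{x-t}{x-1}\Big|\dd t,\qquad U_2=\int_1^\infty\log\Big|\frac{x-t}{x-1}\Big|\frac{\dd t}{t^{3/2}}.
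\]
If $0<x<1$, then $U_1\ge-1-\log2>-2$ and $U_2\ge\int_1^\infty t^{-3/2}\log t\,\dd t=4$. If $x>1$, then $U_1\ge0$, and the identity $\int_0^\infty t^{-3/2}\log|1-t|\,\dd t=0$ gives
\[
U_2\ge\int_1^\infty\log\Big|1-\frac tx\Big|\frac{\dd t}{t^{3/2}}=-\int_0^1\log\Big(1-\frac tx\Big)\frac{\dd t}{t^{3/2}}>0.
\]
In both cases $(1+1/\kappa)U_1+U_2\ge0$. There are $O(q)$ residues, so the lemma follows.
\end{proof}

For $T\in\mathcal T$ and $f$ analytic at $s_0$, define $[T,f]=-\operatorname{Res}_{s_0}(Tf)$. Then $[T,(s-p)^{-1}]=T(p)$, and \eqref{match} says that $[T,E]=0$ for all $T\in\mathcal T$. Let $X_{ij}(T)=[T,g_{ij}]$ and $|X(T)|=\max_{i,j}|X_{ij}(T)|$.

\begin{lemma}\label{lem:solve}
Whp, $|X(T)|\ge L^{-C\log q}\|T\|$ for all $T\in\mathcal T$.
\end{lemma}

\begin{proof}
\emph{An upper bound.} View $T$ as a polynomial of degree at most $M$ in $\upsilon=1/(s-s_0)$, and let $I=[-q^{-6},0]$. By \eqref{weyl}, each point of $I$ is within $Cq^{-9}\log q=o(|I|/M^2)$ of one of the nodes $1/(\tilde p_k-s_0)$. By Lemma \ref{lem:tools}(c) and Cauchy's estimate, $|\dd T/\dd\upsilon|\le CM^2|I|^{-1}\max_I|T|$ at this distance from $I$. Hence $\max_I|T|\le2\|T\|$, and $|T|\le C\|T\|$ for $|\upsilon|\le2q^{-9}$. Since $T$ vanishes at $\upsilon=0$, Schwarz's lemma gives $|T(s)|\le q^C\|T\|/|s|$ on $\Sigma_\infty$.

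By the residue theorem, $X_{ij}(T)$ equals $\sum_kT(\tilde p_k)\operatorname{Res}_{\tilde p_k}g_{ij}$ plus the integral of $Tg_{ij}/(2\pi\mathrm i)$ over $\partial\Sigma_\infty$, suitably oriented. Under \eqref{norm} we obtain
\begin{equation}\label{upper}
|X(T)|\le L^2\|T\|\le L^3\|T\|_0.
\end{equation}

\emph{A fixed $T$.} Let $\mathcal K\subset S_0$ consist of $l$ indices from different groups, and let $i(k)$ be the group of $k$. We claim that for each $j$ and $t>0$
\begin{equation}\label{ball}
\mathbb P\{\max_i|X_{ij}(T)|\le t\}\le\prod_{k\in\mathcal K}\frac{L^2t}{|T(\tilde p_k)|}.
\end{equation}
Write $X_{ij}(T)=\sum_nY_{in}\xi_{jn}$. Lemma \ref{lem:split}(iii) gives $\sum_nY_{in}h_{kn}=T(\tilde p_k)/(\tilde p_k-w_i)$. Let $Y$ have the rows $i(k)$, $k\in\mathcal K$, and let $\mathbf h$ have the columns $h_k$, $k\in\mathcal K$. Then $Y\mathbf h$ is a Cauchy matrix with columns scaled by $T(\tilde p_k)$.

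The points $w_{i(k)}$ and $p_k$ interlace. For $w<p<w'<p'$,
\[
(p'-p)(w'-w)-(w'-p)(p'-w)=(p-w)(p'-w')>0.
\]
By Cauchy's formula, the determinant with nodes $p_k$ is thus at least the product of its diagonal entries in modulus. Replacing $p_k$ by $\tilde p_k$ changes it by a factor $1+o(1)$. Consequently $|\det Y\mathbf h|\ge q^{-10l}\prod|T(\tilde p_k)|$.

By multilinearity we can replace each row of $Y$ by its real or imaginary part, losing at most a factor $2^l$. The resulting real matrix $Y'$ satisfies
\[
\det(Y'Y'^\T)^{1/2}\ge L^{-l}|\det Y'\mathbf h|\ge(2q^{10}L)^{-l}\prod|T(\tilde p_k)|.
\]
This bounds the density of the Gaussian vector $Y'(\xi_{jn})_n$ and proves \eqref{ball}.

\emph{All $T$.} Let $\vartheta=L^{-6}$ and $e_*=\lceil7\log q\rceil$. Suppose that \eqref{norm} holds, $\|T\|_0=1$ and $|X(T)|\le\vartheta^{e_*}$. For an integer $e\ge1$ put
\[
n_k(e)=\#\{1\le e'\le e:|T(\tilde p_k)|>\vartheta^{e'}\},\qquad \Phi_e=\sum_{k\in S_0}n_k(e).
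\]
Since $\Phi_1\ge1$ and $\Phi_e\le eM$, there is $3\le e\le e_*$ with $\Phi_e\le2\Phi_{e-2}$. Write $n_k=n_k(e)$ and $\Phi=\Phi_e$. Then $\sum_k(n_k-2)_+\ge\Phi/2$.

Define $T'\in\mathcal T$ by its values on $S_0$. If $n_k\ge1$, round $T(\tilde p_k)$ to the nearest point of $\vartheta^e(\mathbb Z+\mathrm i\mathbb Z)$. Otherwise take the value $0$. By \eqref{upper}, $|X(T')|\le3L^3\vartheta^e$. Also $|T'(\tilde p_k)|\ge\frac12\vartheta^{e-n_k+1}$ when $n_k\ge3$.

For given $e$ and $\Phi$ there are at most $M^\Phi$ sequences $(n_k)$, and at most $9\vartheta^{-2n_k}$ choices of each rounded value. So at most $\vartheta^{-3\Phi}$ pairs $((n_k),T')$ can arise.

Fix such a pair. From every group in which $\max n_k\ge3$, put one maximizing index into $\mathcal K$. Then $\sum_{\mathcal K}(n_k-2)\ge\Phi/(4\kappa)$. With $t=3L^3\vartheta^e$, the $k$-th factor in \eqref{ball} is at most $6L^5\vartheta^{n_k-1}\le\vartheta^{n_k-2}$. There are $d-d_0\ge16\kappa$ independent sensors, so
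\[
\mathbb P\{|X(T')|\le3L^3\vartheta^e\}\le\vartheta^{4\Phi}.
\]
Summing over the pairs, over $\Phi\ge1$ and over $e$ gives at most $2e_*\vartheta=o(1)$. Together with \eqref{norming} this proves the lemma.
\end{proof}

By Lemma \ref{lem:ref}, $|[T,f_*]|\le\ee^{o(m_2)}\|T\|$. Lemma \ref{lem:solve} and the Hahn--Banach theorem give $\beta_{ij}$ with $\sum\beta_{ij}X_{ij}(T)=[T,f_*]$ on $\mathcal T$ and
\begin{equation}\label{beta}
\sum|\beta_{ij}|\le\ee^{o(m_2)}.
\end{equation}
The equations \eqref{match} are real, so we may take real parts. Thus Step 4 is feasible whp.

To estimate $E$, introduce
\[
\Pi=\prod_{\tau\in\mathcal P_0}\frac{x-\tau}{x+1},\qquad \zeta=\frac{\sqrt2-\sqrt{1-x}}{\sqrt2+\sqrt{1-x}},\qquad n=M-|\mathcal P_0|\ge100N,
\]
with the principal square root. Note that
\begin{equation}\label{zeta}
1-|\zeta|^2=\frac{4\sqrt2\,\re\sqrt{1-x}}{|\sqrt2+\sqrt{1-x}|^2}.
\end{equation}
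By \eqref{match}, the function $\Pi E\zeta^{-n}$ is analytic and bounded outside $\Sigma_{q-a}$. On $\partial\Sigma_{q-a}$ we have $\re x\ge1$ and $|\im x|\le\re x/q$. Hence on this boundary $|\Pi|\le1$, and $1-|\zeta|^2\le3/\sqrt q$ by \eqref{zeta}. Moreover $|E|\le\ee^{o(m_2)}$ there, by \eqref{beta} and Lemma \ref{lem:ref}. The maximum principle yields $|\Pi E|\le\ee^{o(m_2)}|\zeta|^n$ outside $\Sigma_{q-a}$.

Now let $\re x\le\frac12$ and $\varrho=|x-1|\ge\frac12$. Then \eqref{zeta} gives $1-|\zeta|^2\ge4/(9\sqrt\varrho)$, and so
\begin{equation}\label{Ebound}
\log|\Pi E|\le-22N/\sqrt\varrho+o(m_2).
\end{equation}
For $F_*$ we use $|x+1|\le\varrho+2$, and $|x-\tau|\le\varrho+\re\tau$ for $\tau\in\mathcal P_1$. By \eqref{count} and Lemma \ref{lem:tools}(e),
\begin{align}
\log|\Pi F_*|&\ge-3N\log\Big(1+\frac2\varrho\Big)-N\int_0^\infty\log\Big(1+\frac t\varrho\Big)\frac{\dd t}{t^{3/2}}+m_2\log\frac{\varrho}{\ee^2\Lambda}-o(m_2)\notag\\
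&\ge-\frac{11N}{\sqrt\varrho}+m_2\log\frac{\varrho}{\ee^2\Lambda}-o(m_2).\label{Fbound}
\end{align}
Here we used that $\log(1+t)\le\sqrt t$ and that the integral equals $2\pi/\sqrt\varrho$. The error terms are uniform in $x$.

Put $t=N/(m_2\sqrt\varrho)$, so that $\varrho/(\ee^2\Lambda)=(2\ee t)^{-2}$. From \eqref{Ebound} and \eqref{Fbound},
\[
\log|F_*/E|\ge m_2\,[\,11t-2\log(2\ee t)-o(1)\,]\ge m_2,
\]
because the minimum of $11t-2\log(2\ee t)$ is $2-2\log(4\ee/11)>2$. Therefore $1+E/F_*$ is analytic and zero-free in $\re s\ge0$.

In this half-plane $\Pi_0\det W\cdot\theta$ has simple zeros exactly at the $\tilde p_k$ and $w_i$ that lie there. These are the poles of $F_*$ in the half-plane, and $F_*$ has no zeros in it. By \eqref{chi2}, the controller is stabilizing. Since $\kappa\ge d/34$, \eqref{m1} shows that its order is at most $(7140+o(1))N_0/d$.

\medskip
It remains to treat few sensors. Assume only $d\ge d_0$, and keep $d_0$ sensors. Here rational approximation and a small-gain argument, as in \cite{glover}, are enough. Let $\mathbf C_J$ be the columns of $\mathbf C$ in a cluster $J$. In a standard Gaussian $d_0\times\mu$ matrix with $\mu\le d_0$, a given column lies within $t$ of the span of the others with probability at most $t$. So whp all the $\mathbf C_J$, $J\subset\{1,\dots,\bar N\}$, have left inverses $\mathbf C_J^+$ of norm at most $q^C$. The $\mathbf B_J$ have such right inverses $\mathbf B_J^+$.

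Let $\varpi(s)=\prod(s-p_J)$, where the product is over the $n_0\le N_0$ clusters with $p_J\ge0$. By \eqref{weyl}, Assumption \ref{as1}, Lemma \ref{lem:tools}(e) and $\int_0^1\log|x-t|\,\dd t\ge-1-\log2$, we have $|\varpi'(p_J)|\ge\ee^{-2N_0}q^{n_0}$. Define
\[
\Psi(s)=\sum_{p_J\ge0}\frac{\varpi(s)^2}{(s-p_J)\varpi'(p_J)^2}\Big(\frac{p_J+q}{s+q}\Big)^{3N_0}\mathbf B_J^+\mathbf C_J^+.
\]
Then $\Psi(p_J)=0$ and $\mathbf B_J\Psi'(p_J)\mathbf C_J=I$. For $\re s\ge0$ we have $|s-p_J|\le|s+q|$, which gives $\|\Psi(s)\|\le\ee^{7N_0}|q/(s+q)|^{N_0}$.

Let $\varphi(s)=s/(s+\ee^8q)$. Obtain $G_r$ from $G$ by replacing $1/(s-p_n)$, for all $p_n<-\ee^8q$, with
\[
\frac{1-(\varphi(s)/\varphi(p_n))^{N_0}}{s-p_n}.
\]
Each new term has its only pole at $-\ee^8q$. So $G_r$ is rational, of McMillan degree at most $(\ee^8+2+d_0)N_0$. In $\re s\ge0$ we have $\|G-G_r\|\le q^C|s/(\ee^8q)|^{N_0}$, and hence $\|\Psi(G-G_r)\|<1$.

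The interpolation conditions make $G_r\Psi$, $\Psi G_r$ and $G_r-G_r\Psi G_r$ stable. Thus a minimal realization of $K=\Psi(I-G_r\Psi)^{-1}$ stabilizes $G_r$. It also satisfies \eqref{chi}, because
\[
I+KG=(I+KG_r)(I+\Psi(G-G_r)).
\]
Its order is at most $(\ee^8+2+4d_0)N_0$. We have proved the following.

\begin{theorem}\label{thm1}
Consider \eqref{pde} with the Gaussian sensors \eqref{sensors}. Let Assumptions \ref{as1} and \ref{as2} hold, and let $d_0\le d\le q^\gamma$. Then whp $m_*\le10^4d_0N_0$. If $d\ge17d_0$, then whp the controller \eqref{split}, \eqref{dyn} is well defined and exponentially stabilizes \eqref{pde}, and
\[
m_*\le m_1+m_2\le10^4\,\frac{N_0}{d}.
\]
\end{theorem}

\begin{remark}
The reference function \eqref{ref} also moves many stable modes, thinned out with density $t^{-3/2}$. They supply the term $U_2$ in Lemma \ref{lem:ref}, which offsets the negative values of $U_1$ and keeps the residues below $\ee^{o(m_2)}$. This is why a roll-off of order $m_2=o(N_0/d)$ is enough at high frequencies.
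\end{remark}

\begin{remark}\label{rem:dual}
The function \eqref{chi} is unchanged when the plant and the controller are transposed. So Theorem \ref{thm1}, and Theorem \ref{thm2} below, also hold with the roles of actuators and sensors exchanged. This covers Gaussian non-local actuation with boundary measurement, the remaining configuration considered in \cite{wang}.
\end{remark}

\section{Lower bounds on the controller order}\label{sec3}

\subsection{A single boundary or non-local actuator}

Let $d_u=1$. We may assume that $p_1,\dots,p_{N_0}$ are distinct and that $\mathbf b_n\ne0$ for $n\le N_0$, since otherwise $m_*=\infty$. For a stabilizing controller of order $m$, the row $P(s)=\det(sI-A_c)K(s)$ is a polynomial of degree at most $m$, and $\chi>0$ on $[0,\infty)$. In particular,
\[
\chi(p_n)=\Pi_0'(p_n)\,\mathbf b_n\,P(p_n)\mathbf c_n>0,\qquad n\le N_0.
\]
This prescribes the signs of $N_0$ linear forms in the $(m+1)d$ coefficients of $P$.

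Condition on the $\mathbf c_n$ up to sign. The $N_0$ hyperplanes are then fixed, and they cut the coefficient space into at most $2\sum_{i<(m+1)d}\binom{N_0-1}{i}$ cells \cite{wendel}. The required sign pattern is uniform among $2^{N_0}$ possibilities. Therefore a stabilizing controller of order at most $m$ exists with probability at most
\begin{equation}\label{wendel}
2^{1-N_0}\sum_{i<(m+1)d}\binom{N_0-1}{i}.
\end{equation}
This is exponentially small in $N_0$ when $(m+1)d\le N_0/3$.

\subsection{Several non-local actuators}

For $d_u>1$, the value $\chi(p_n)$ is nonlinear in the controller and involves the coefficients of all the modes, so a different argument is needed. Let Assumption \ref{as1} hold, and let the actuators be Gaussian:
\begin{equation}\label{act}
\mathbf b_\Gamma=0,\qquad \mathbf b_k=\lambda_k^{-\alpha}\eta_k,\qquad \nu(q)\le d_u\le d,
\end{equation}
where the $\eta_k\in\mathbb R^{d_u}$ are independent standard Gaussian vectors. The event
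\[
\mathcal E=\Big\{\sum_k\lambda_k^{-2\alpha}(|\xi_k|^2+|\eta_k|^2)\le q^2\Big\}
\]
holds whp. On $\mathcal E$ we have $\|G(s)\|\le q^2/\min_k|s-p_k|$.

For a controller \eqref{ctrl} and $s$ not an eigenvalue of $A_c$, let the rows of $Q(s)$ be an orthonormal basis of the row space of $[I\ \ K(s)]$, real for real $s$. Put
\[
\mathbf M(s)=Q(s)\begin{bmatrix}I\\G(s)\end{bmatrix}.
\]
We show that stability forces $\mathbf M$ to be almost singular at many points. We then show that a controller with few parameters cannot achieve this.

\begin{lemma}\label{lem:small}
There is an absolute $c_0\in(0,\frac1{10})$ such that, for large $q$ and on $\mathcal E$, every stabilizing controller of order $m\le c_0N_0$ satisfies $|\det\mathbf M(s)|\le\ee^{-c_0N_0}$ on a subset of $[2q,3q]$ of measure at least $q/2$.
\end{lemma}

\begin{proof}
Let $\omega(s)$ be the vector of maximal minors of $[I\ \ K(s)]$, multiplied by $\det(sI-A_c)$. It has at most $(2d)^{d_u}$ entries, which are polynomials of degree at most $m$. By the Cauchy--Binet formula, $F=\chi/\Pi_0$ satisfies $|F|=|\omega|\,|\det\mathbf M|$.

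Choose $x_q\in[0,1]$ at distance at least $q^{-2}$ from all $p_k$. Let $\mathcal D$ be the disc with diameter $[x_q,4q]$. On $\partial\mathcal D$, and in $\mathcal D\cap\{|\im s|\ge1\}$,
\[
|F|\le F_0:=q^{5d_u}\max_{\overline{\mathcal D}}|\omega|.
\]
Let $U$ be the sum of the Green functions of $\mathcal D$ with poles at the $p_k\in\mathcal D$. Since $\chi$ has no zeros in $\overline{\mathcal D}$, the function $h=U+\log(F_0/|F|)$ is harmonic in $\mathcal D$. It is nonnegative, and $h\ge U$ where $|\im s|\ge1$.

Rescale $s$ by $q$. By \eqref{weyl}, $U/N_0$ converges, locally uniformly off $[0,1]$, to the Green potential $U_\infty$ of Lebesgue measure on $[0,1]$ in the disc $|s-2|<2$. The function $U_\infty$ is continuous. Define
\[
3c_1=\inf\Big\{\min_{[2,3]}(h_\infty-U_\infty):\ h_\infty\ge U_\infty\text{ is harmonic in }|s-2|<2\Big\}.
\]
By Harnack's compactness theorem the infimum is attained. If it were zero, the minimum principle would give $h_\infty=U_\infty$ off $[0,1]$, and hence everywhere. This is impossible, because $U_\infty$ is not harmonic. So $c_1>0$.

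For large $q$ we have $h-U\ge2c_1N_0$ on $[2q,3q]$, whatever the controller. Otherwise a subsequence of the rescaled functions $h/N_0$ would converge to an admissible $h_\infty$ with minimum at most $2c_1$. Since $d_u\log q=o(N_0)$, it follows that
\[
|\det\mathbf M(s)|\le\ee^{-2c_1N_0+o(N_0)}\max_{\overline{\mathcal D}}|\omega|\,/\,|\omega(s)|,\qquad s\in[2q,3q].
\]
Apply Lemma \ref{lem:tools}(c) to the entry of $\omega$ with the largest maximum. On at least half of $[2q,3q]$ the last quotient is at most $(2d)^{d_u}C_1^m$. A small $c_0$ completes the proof.
\end{proof}

Call $s_1,\dots,s_n\in[2q,3q]$ \emph{separated} if their mutual distances are at least $q/(8d_un)$.

\begin{lemma}\label{lem:cov}
Let $s_1,\dots,s_n$ be separated, with $n\le N_0/10$. Except on an event of probability at most $q^{-3n}$, the event $\mathcal E$ implies that the covariance of $(G(s_1),\dots,G(s_n))$, conditional on the actuators, is at least $\tau^2I$. Here $\tau=q^{-C}(2d_u)^{-C_2n}$, with an absolute $C_2\ge1$.
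\end{lemma}

\begin{proof}
Given the actuators, the rows of $G$ are independent and identically distributed. Let $v=(v_1,\dots,v_n)$ be a unit vector with $v_i\in\mathbb R^{d_u}$, and put $V(p)=\sum_iv_i/(s_i-p)$. Each entry of $\sum_iG(s_i)v_i$ has conditional variance
\begin{equation}\label{var}
\sum_k\lambda_k^{-4\alpha}(\eta_k^\T V(p_k))^2.
\end{equation}
Let $\mathcal J=\{k:-d_uq\le p_k<0\}$. Then $|\mathcal J|=(1+o(1))d_uN_0\ge9nd_u$. We claim that
\begin{equation}\label{half}
|V(p_k)|\ge\tau_1:=q^{-C}(2d_u)^{-C_3n}\quad\text{for at least half of the }k\in\mathcal J.
\end{equation}

Suppose not. Among the indices where it fails, take every $\lfloor|\mathcal J|/(2n)\rfloor$-th one. This step exceeds $\nu$, so we obtain $n$ distinct points $x_1>\dots>x_n$ among the $p_k$. By \eqref{weyl}, $|x_i-x_j|\ge|i-j|d_uq/(4n)$ when $|i-j|\ge Cn\log q/\s\!\!qrt{q}$. For each $i$ there are $O(n\log q/\sqrt q)$ remaining $j\ne i$, and for these $|x_i-x_j|\ge q^{-C}$. Hence $\prod_{j\ne i}|x_i-x_j|\ge(c_2d_uq)^{n-1}$.

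The vector polynomial $\tilde V(p)=V(p)\prod_i(s_i-p)$ has degree less than $n$, and $|\tilde V(x_j)|\le\tau_1(4d_uq)^n$. Lagrange interpolation gives $|\tilde V(s_i)|\le\tau_1(C_4d_uq)^n$. On the other hand,
\[
|\tilde V(s_i)|=|v_i|\prod_{j\ne i}|s_i-s_j|\ge|v_i|(c_3q/d_u)^{n-1},
\]
and $\max|v_i|\ge n^{-1/2}$. For large enough $C$ and $C_3$ this is a contradiction, which proves \eqref{half}.

On $\mathcal E$, the map $v\mapsto\max_{k\in\mathcal J}|\eta_k^\T V(p_k)|$ has Lipschitz constant at most $q^{C'}$. Enlarge $C$ so that $\tau_1\le q^{-C'-1}$. A net of mesh $\tau_1^4q^{-C'}$ on the unit sphere has at most $\tau_1^{-5nd_u}$ points. At each of them, \eqref{half} shows that the map is at most $2\tau_1^4$ with probability at most $(2\tau_1^3)^{4nd_u}\le\tau_1^{8nd_u}$. So outside an event of probability at most $\tau_1^{3nd_u}\le q^{-3n}$, on $\mathcal E$ the map is at least $\tau_1^4$ on the whole sphere. Now use \eqref{var}.
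\end{proof}

\begin{lemma}\label{lem:rank}
Let $Q=[Q_1\ Q_2]$ be a fixed real $d_u\times(d_u+d)$ matrix with orthonormal rows. Let $G=G_0+\tau\Gamma$, with $G_0$ fixed and $\Gamma$ standard Gaussian. For $\varepsilon\le\frac12$ and large $q$, the probability that $\|G\|\le q^2$ and $\mathbf M=Q_1+Q_2G$ has $r$ singular values at most $\varepsilon$ is at most $(q^5\varepsilon/\tau)^{r^2}$.
\end{lemma}

\begin{proof}
After a rotation on the left, the rows of $Q_2$ are orthogonal. Let $\sigma_j$ be their norms and $\mathbf S=\operatorname{diag}(\sigma_j)$. The rows of $\mathbf M$ are then independent, with covariances $\tau^2\sigma_j^2I$.

On the event in question there is an $r$-dimensional space of vectors $l$ with $|l^\T\mathbf M|\le\varepsilon|l|$. For such $l$,
\[
|l|\le|l^\T Q_1|+|l^\T Q_2|\le\varepsilon|l|+(q^2+1)|\mathbf Sl|,
\]
so $|l|\le q^3|\mathbf Sl|$. Apply Lemma \ref{lem:tools}(d) to the space of the vectors $\mathbf Sl$. It gives a set $\mathcal I$ of $r$ indices with the following property. For each $j\in\mathcal I$, the $j$-th row of $\mathbf M$ divided by $\sigma_j$ is within $q^4\varepsilon$ of the span of the rows outside $\mathcal I$. This span has codimension at least $r$. Conditionally on those rows, the probability is at most $(q^4\varepsilon/\tau)^{r^2}$. There are at most $d_u^r$ sets $\mathcal I$.
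\end{proof}

Fix $1\le m\le c_0N_0$, and suppose that $\mathcal E$ holds and $m_*\le m$. By adding decoupled stable states and perturbing, we find a stabilizing controller of order $m$ with rational entries and with $A_c$ in companion form. Controllers in companion form have
\[
n_c=m(1+d+d_u)+dd_u\le3md+d^2
\]
parameters.

At a point where $|\det\mathbf M|\le\ee^{-c_0N_0}$, there is $r\le d_u$ such that $r$ singular values of $\mathbf M$ are at most
\[
\varepsilon=\exp(-c_0N_0/(2r^2)),
\]
because $\sum r^{-2}<2$. By Lemma \ref{lem:small}, one value of $r$ works on a subset of $[2q,3q]$ of measure at least $q/(2d_u)$. Let $\mathcal F_r$ be the event that $\mathcal E$ holds and some rational controller in companion form has this property. Put
\[
n=\Big\lfloor\frac{\log(1/\varepsilon)}{2C_2\log2d_u}\Big\rfloor.
\]
Since $\log(1/\varepsilon)\ge cq^{1-2\gamma}$, we have $n\to\infty$, $n\le N_0/10$, $q=\varepsilon^{-o(1)}$ and $\tau\ge\varepsilon^{1/2+o(1)}$.

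Draw $s_1,\dots,s_n$ independently and uniformly from $[2q,3q]$. They are separated and lie in a given set of measure $q/(2d_u)$ with probability at least $(4d_u)^{-n}$. By Fubini's theorem,
\begin{equation}\label{fubini}
\mathbb P(\mathcal F_r)\le(4d_u)^n\sup_{s_1,\dots,s_n}\mathbb P(\mathcal G).
\end{equation}
The supremum is over separated points. The event $\mathcal G$ is that $\mathcal E$ holds and, for some controller in companion form, each $\mathbf M(s_i)$ has $r$ singular values at most $\varepsilon$.

Fix the points. The singular values of $\mathbf M(s_i)$ depend on the controller only through the projection $Q(s_i)^\T Q(s_i)$. Its entries are rational functions of the $n_c$ parameters, of degree at most $q^C$ and with positive denominators. Compare them with the multiples of $\varepsilon/(2d)$ in $[-1,1]$, and apply Lemma \ref{lem:tools}(b). This gives a deterministic list of at most $(q^C/\varepsilon)^{n_c}$ controllers whose projections approximate those of any controller within $\varepsilon$, at all the $s_i$ simultaneously. On $\mathcal E$, this approximation changes the singular values by at most $q^2\varepsilon$.

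When the covariance bound of Lemma \ref{lem:cov} holds, the matrices $G(s_i)$ are conditionally distributed as $G_{0,i}+\tau\Gamma_i$. Here the $\Gamma_i$ are standard Gaussian, independent of each other and of the $G_{0,i}$. Lemma \ref{lem:rank} and \eqref{fubini} give
\[
\mathbb P(\mathcal F_r)\le(4d_u)^n\Big[q^{-3n}+(q^C/\varepsilon)^{n_c}(q^C\varepsilon/\tau)^{nr^2}\Big]\le q^{-2n}+\varepsilon^{nr^2/3-2n_c}.
\]
For every $r$ we have $nr^2\ge c_0N_0/(8C_2\log2d_u)$. Hence $\sum_r\mathbb P(\mathcal F_r)\to0$ provided that
\[
3md+d^2\le\frac{c_0N_0}{96\,C_2\log2d_u}.
\]
Since $d^2\log2d_u=o(N_0)$, this estimate and \eqref{wendel} prove the next result.

\begin{theorem}\label{thm2}
Consider \eqref{pde} with the Gaussian sensors \eqref{sensors}.
\begin{itemize}
\item[(i)] For a single actuator of arbitrary shape, independent of the sensors, whp $m_*\ge N_0/(3d)-1$.
\item[(ii)] There is an absolute $c_*>0$ such that, under Assumption \ref{as1} and for the Gaussian actuators \eqref{act}, whp $m_*\ge c_*N_0/(d\log2d_u)$.
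\end{itemize}
\end{theorem}

Under Assumption \ref{as1}, the actuators \eqref{act} satisfy Assumption \ref{as2} whp with $d_0=\nu(q)$. This follows from the estimate used for $\mathbf C_J^+$ in Section \ref{sec2}. Combining the two theorems gives the following.

\begin{corollary}\label{cor1}
Let Assumption \ref{as1} hold, and consider $d\le q^\gamma$ Gaussian sensors.
\begin{itemize}
\item[(i)] For one actuator satisfying Assumption \ref{as2}, whp
\[
\frac{N_0}{4d}\le m_*\le2\cdot10^5\,\frac{N_0}{d}.
\]
\item[(ii)] For the Gaussian actuators \eqref{act} and $d\ge17\nu(q)$, whp
\[
\frac{c_*N_0}{d\log2d_u}\le m_*\le10^4\,\frac{N_0}{d}.
\]
If $d<17\nu(q)$, the same holds with $10^4$ replaced by $2\cdot10^5\nu(q)^2$.
\end{itemize}
\end{corollary}

\begin{remark}
A controller \eqref{ctrl} that tolerates all input and output delays in $[0,\tau_M]$ must stabilize the delay-free plant. Theorem \ref{thm2} therefore applies to it, whatever test is used to certify it. We make no claim about the delays tolerated by the controller \eqref{split}, \eqref{dyn}.
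\end{remark}

\section{Examples}\label{sec4}

We take the geometry of \cite{wang}: $\Omega=(0,a_1)\times(0,a_2)$ and $\Gamma_N=(0,a_1)\times\{0\}$. For $j,k\ge1$,
\[
\lambda_{j,k}=\pi^2\Big[\frac{j^2}{a_1^2}+\frac{(k-\frac12)^2}{a_2^2}\Big],\qquad \phi_{j,k}=\frac2{\sqrt{a_1a_2}}\sin\frac{j\pi x_1}{a_1}\cos\frac{(k-\frac12)\pi x_2}{a_2}.
\]

First let $a_1^2/a_2^2=\sqrt2$, and take the single Neumann actuator $\mathbf b_\Gamma=x_1$, $\mathbf b_\Omega=0$. Two eigenvalues with different indices differ by $\pi^2a_1^{-2}(n_1+\sqrt2n_2)$, where $n_1,n_2$ are integers, not both zero. Since $|n_1+\sqrt2n_2|\ge(|n_1|+\sqrt2|n_2|)^{-1}$, Assumption \ref{as1} holds with $\nu=1$. The input coefficients have modulus $2a_1^2/(j\pi\sqrt{a_1a_2})$, so Assumption \ref{as2} holds as well. By Corollary \ref{cor1}(i), whp $m_*$ is comparable to $q/d$, for each $1\le d\le q^\gamma$.

Next let $a_1=a_2$. The eigenvalues are $\pi^2(2a_1)^{-2}[(2j)^2+(2k-1)^2]$, so distinct ones are uniformly separated. Their multiplicities are unbounded, and no fixed number of devices stabilizes the plant for all $q$. The divisor bound gives $\nu(q)=q^{o(1)}$, so Assumption \ref{as1} holds. With $d_u=d=\lfloor q^\gamma\rfloor$ Gaussian actuators and sensors, Corollary \ref{cor1}(ii) gives whp
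\[
c\,q^{1-\gamma}/\log q\le m_*\le C\,q^{1-\gamma}.
\]
Every modal observer for this plant has at least $N_0\sim a_1^2q/(4\pi)$ states.

\section{Conclusions}\label{sec5}

For the 2D heat equation with Gaussian non-local sensors, and under the stated conditions on the spectrum and the actuators, we found that the least order of a stabilizing LTI controller scales as the number of unstable modes divided by the number of sensors. The bounds agree up to constants for a bounded number of actuators, and up to a further factor $\log2d_u$ when $d\ge17\nu(q)$. We do not know whether this logarithm can be removed. Other open questions are the range $d\ge\sqrt{N_0}$, where static feedback may suffice, the case in which actuators and sensors are all on the boundary, and the delay margins of controllers of nearly least order.

\end{document}
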